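\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zmin}{\zeta_{\min}}
\newcommand{\zmax}{\zeta_{\max}}
\newcommand{\hg}{\hat\gamma}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hw}{\hat w}

\title{Minimax Regret of the High Dimensional Linear Contextual Bandit\\ with Missing Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang, Nepper, Chevrette, Handelsman and Hero state a regret bound of order $\zmin^{-2}\sqrt{s_0T\log(dT)}$ for an $s_0$-sparse linear bandit whose covariates are observed with probability at least $\zmin$. Their benchmark sees the missing entries, and against it regret is in general linear. We compete instead with an oracle that knows the model and makes optimal use of the observed entries of any $s$ covariates. For $s=s_0$, this benchmark is at least as strong as their policy run with the true parameter. For $K$ independent Gaussian arms with an unknown, well-conditioned covariance, we give a greedy lasso algorithm that does not know $s$. With a common sampling probability $\zeta$, its regret is of order $\sqrt{T\min\{Ks,\,s+1/\zeta\}\log(dT)}$ up to powers of $\log K$. We prove a matching lower bound in high dimension for all $\zeta\ge1/(Ks)$. With unequal probabilities, the factor $\zmin^{-2}$ falls to $\zmin^{-1/2}$ if $K\zmin\ge1$, and to at most $\zmin^{-1}$ otherwise.
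\end{abstract}

\section{Introduction}
In a sparse linear contextual bandit, each of $K$ arms presents a vector of $d$ covariates in every round, and the mean reward depends linearly on $s_0\ll d$ of them. In clinical and biological applications, many of these entries are never recorded. This paper asks how much harder learning becomes when covariate $j$ is observed only with probability $\zeta_j$.

Jang et al.\ \cite{jang} posed this problem and proposed the sparse agnostic with missingness (SAM) bandit. Their main theorem asserts that its regret is
\begin{equation}\label{eq:old}
O\big(\zmin^{-2}\sqrt{s_0T\log(dT)}\big),\qquad \zmin=\min_j\zeta_j .
\end{equation}
The regret there is taken against the best arm for the complete contexts. No policy can attain \eqref{eq:old} in that sense (Proposition~\ref{prop:linear}), so the benchmark has to change. We use the best policy that knows the model and sees the observed entries of a set of $s$ covariates. When this set is the active set and nothing is missing, it is the benchmark of \cite{jang}.

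Two difficulties remain. First, the best score for an arm depends on its missingness pattern, and there are $2^d$ patterns. Second, a greedy learner chooses an arm after looking at its pattern and its values. The data of the pulled arms are therefore not missing completely at random, and the usual moment estimates are biased.

We solve a separate lasso for each pattern that appears, and we remove the selection bias by a correction along one direction. This is done for independent Gaussian arms with an unknown, well-conditioned covariance. Gaussian arms are the model of the simulations in \cite{jang}, and we make no claim for the other distributions allowed there. With a common sampling probability $\zeta\ge 1/(Ks)$, we show that the minimax regret in high dimension is
\begin{equation}\label{eq:new}
\sqrt{T\,(s+1/\zeta)\log d}
\end{equation}
up to powers of $\log K$, for fixed signal and noise bounds and horizons polynomial in $d$. Up to those factors, missingness does not increase the regret as long as a typical arm shows at least one relevant entry. Below that level the cost is additive in $1/\zeta$. If the noise level is at least $\log K$ times the signal bound, our bounds agree up to a constant, including their dependence on $K$.

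\subsection{Related Work}
\textbf{Sparse linear contextual bandit:}
Lasso bandits with complete contexts were developed in \cite{bastani,kimpaik,oh}. The greedy algorithm of \cite{oh}, which does not know the sparsity, is the basis of \cite{jang}. A lower bound of order $\sqrt{s_0T}$ appears in \cite{renzhou}, and one of order $\sqrt{Ks_0T}$ for unrestricted contexts in \cite{flynn}. Our lower bound shows that random missingness alone moves a Gaussian problem from the first rate to the second.

\textbf{Bandits with incomplete contexts:}
Kim et al.\ \cite{kim} noted that the complete-information benchmark is out of reach under feature noise, and proposed competing with a Bayesian oracle. Our benchmark is a sparse version of theirs. Their bound for Gaussian features and many arms is $\tilde O(d\sqrt T)$. Dasarathy, Gattani and Jain \cite{dasarathy} assume that the contexts lie in an incoherent subspace of dimension $m$, so that missing entries can be recovered. They obtain $\tilde O(m\sqrt T+m\sqrt{T/K}/\zeta^2)$ plus a burn-in cost. Like them, we freeze estimates over doubling epochs and learn the covariance from all offered arms.

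Exponential weights \cite{beygelzimer} compete with any finite class $\Pi$ of policies at cost $\sqrt{KT\log|\Pi|}$, with no Gaussian assumption. Applied to sparse linear rules, this approach is also free of $\zeta$. However, it enumerates the supports, and it pays $Ks$ where \eqref{eq:new} pays $s+1/\zeta$.

\textbf{Missing data in regression:}
The lasso with an indefinite covariance estimate, and its solution by gradient steps, are due to Loh and Wainwright \cite{loh}. The effect of the sampling probability on estimation is studied in \cite{wang,chandrasekher,risebrow}. Among these, \cite{chandrasekher} imputes autoregressive covariates from their observed neighbours, as we do in Corollary~\ref{cor:main}(iii), and \cite{risebrow} uses unlabelled samples. These papers treat data that no policy has selected. Our bias correction is in the spirit of Heckman \cite{heckman}.

\section{Problem Setup}
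Throughout, $K,d,T\ge2$, $\ell=\log(2K)$ and $L=\log(dT)$. We write $\|\cdot\|$ for the Euclidean or operator norm. For $B\subseteq[d]$, the vector $u_B$ is $u$ restricted to $B$, padded with zeros where needed.

\textbf{Missing covariates:}
In round $t$, arm $i$ has a context $X_{t,i}\in\R^d$ and a mask $U_{t,i}\in\{0,1\}^d$. The mask entries are independent of each other and of everything else, with $\PP(U_{t,ij}=1)=\zeta_j\in[\zmin,\zmax]$ and $\zmin>0$. For every arm the learner sees the pattern $O_{t,i}=\{j:U_{t,ij}=1\}$ and the vector $Z_{t,i}=X_{t,i}\odot U_{t,i}$. It pulls an arm $a_t$ and receives
\[
r_t=X_{t,a_t}^\top\beta^*+\varepsilon_t .
\]
The support of $\beta^*$ is $S_0$, of size $s_0$. The learner's history up to round $t$ is $\mathcal F_t$.

\textbf{The complete-information benchmark:}
The following obstruction is of the kind noted in \cite{kim,dasarathy}. The example is bounded and symmetric, its covariance is $I/3$, and it has two arms, so it meets all the assumptions of \cite{jang}.

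\begin{proposition}\label{prop:linear}
Let $K=2$, $\beta^*=e_1$ and $\zeta_1<1$, and let all context entries be independent and uniform on $[-1,1]$. Put $p=(1-\zeta_1)^2/8$. For every policy, with probability at least $1-e^{-pT/8}$,
\[
\sum_{t\le T}\big(\max_iX_{t,i}^\top\beta^*-X_{t,a_t}^\top\beta^*\big)\ge pT/2 .
\]
\end{proposition}
\begin{proof}
With probability $(1-\zeta_1)^2$, the first covariate is missing in both arms. The action is then independent of the two hidden values, and the value of the other arm is larger by at least $1$ with probability $1/8$. The combined event has probability $p$ given the past, and every summand is nonnegative. Apply the Chernoff bound.
\end{proof}

\textbf{Oracles that see observed entries:}
From now on the contexts are independent $N(0,\Sigma)$ vectors, and $\gamma=\Sigma\beta^*$. For $B\subseteq[d]$, the conditional mean $\E[X^\top\beta^*\mid X_B]=\gamma_B^\top\Sigma_{BB}^{-1}X_B$ is centred Gaussian with standard deviation
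\[
\mu(B)=(\gamma_B^\top\Sigma_{BB}^{-1}\gamma_B)^{1/2}.
\]
A \emph{selector} $A$ assigns to each pattern $O$ a subset $A(O)\subseteq O$. Its oracle knows $\beta^*$ and $\Sigma$, reads the entries $A(O_{t,i})$ of arm $i$, and pulls the arm with the largest conditional mean. Let $O_1,\dots,O_K$ be independent patterns and $z_1,\dots,z_K$ independent standard normal variables. The value of the oracle and the width of the selector are
\[
V(A)=\E\max_i\mu(A(O_i))\,z_i,\qquad
\psi(A)=\Big(\E\max_i|A(O_i)|\,z_i^2\Big)^{1/2}.
\]
The regret is
\[
R_T(A)=\sum_{t\le T}\Big(V(A)-\E[X_{t,a_t}^\top\beta^*\mid\mathcal F_{t-1}]\Big).
\]

We identify a set $B$ with the selector $O\mapsto O\cap B$. No rule that reads only the observed entries in $B$ earns more than $V(B)$. In particular, $R_T(S_0)$ bounds the regret against the plug-in rule $\arg\max_i\sum_j\beta_j^*Z_{t,ij}/\zeta_j$, which SAM aims to learn.

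The selector $A(O)=O$ gives the \emph{Bayes oracle}, the best of all rules based on observed data. In expectation, the regret of \cite{jang} is the regret against the Bayes oracle plus a linear term that is the same for every policy.

\section{Pattern lasso bandit with missing covariates}
The learner estimates $\gamma$ and $\Sigma$, and never estimates $\beta^*$ itself.

\subsection{Lasso estimation for a given pattern}
Suppose we have estimates $(\hg,\hS)$ and parameters $\lambda,\alpha>0$. For a pattern $O$, set
\[
\lambda_O=\max\{\lambda,\ \alpha\|\hg_O\|\}.
\]
Let $\mathcal S_\lambda$ denote coordinatewise soft thresholding at level $\lambda$. Let $\hw=\hw(O)$ be the limit, starting from $u=0$, of the iteration
\begin{equation}\label{eq:ista}
u\ \longmapsto\ \mathcal S_{\lambda_O}\big((u+\hg-\hS u)_O\big).
\end{equation}
This is the proximal gradient method for $\frac12u^\top\hS u-\hg^\top u+\lambda_O\|u\|_1$ over vectors supported on $O$. The weights used for scoring are
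\begin{equation}\label{eq:w}
w(O)=(1+\eta)\hw,\qquad
\eta=\min\Big\{\frac{\lambda_O\|\hw\|_1}{4\hw^\top\hS\hw},\ \frac1{8\ell}\Big\},
\end{equation}
and arm $i$ gets the score $y_{t,i}=w(O_{t,i})^\top Z_{t,i}$.

The term $\alpha\|\hg_O\|$ in the penalty covers the error of $\hS$. It is small for typical patterns when $\zmax$ is small, and this offsets the scarcity of jointly observed pairs. The factor $1+\eta$ keeps the error of $\hS$ from shrinking the score.

\subsection{Estimation with adjustment for selection}
Consider the pulled arm, with pattern $O$, weights $w=w(O)\neq0$ and score $y$. Put $q=\Sigma w$, $v=w^\top\Sigma w$ and $h=w^\top\gamma/v$. The action depends on the contexts only through the scores. Given the patterns, the scores and the action, we therefore have
\begin{equation}\label{eq:cond}
X_{t,a_t}\sim N\big(qy/v,\ \Sigma-qq^\top/v\big).
\end{equation}
So $X_{t,a_tj}\,r_t$ has conditional mean $\gamma_j+hq_j(y^2/v-1)$. With many arms, $y^2/v$ is typically of order $\log K$, and the bias is large.

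Let $\tilde\Sigma$ be a covariance estimate computed from other rounds. For $j\in O$, define
\begin{equation}\label{eq:g}
g_{t,j}=\Big(Z_{t,a_tj}+(\tilde\Sigma w)_j\Big(\frac1y-\frac{y}{w^\top\tilde\Sigma w}\Big)\Big)r_t ,
\end{equation}
and put $g_{t,j}=Z_{t,a_tj}\,r_t$ if $w=0$. This would be unbiased for $\gamma_j$ if $\tilde\Sigma=\Sigma$. Let $G=\lambda/(2\alpha)$. We call the round \emph{usable for $j$} if
\begin{equation}\label{eq:usable}
j\in O,\qquad \|\hg_{O\setminus\{j\}}\|\le G,\qquad \|w\|\le y\le6\sqrt{\kappa\ell}\,\|w\| .
\end{equation}
Here $\kappa$ is the bound on the condition number in A2 below. The last condition holds automatically when $w=0$.

\section{Algorithm}
Let $b,\kappa,\sigma$ be the constants of A1--A3 below, and put
\[
\chi=\max\Big\{1,\frac{\min\{\zmax,1/K\}}{\zmin}\Big\},\qquad \rho=\sigma+b\ell\sqrt\chi .
\]
Note that $\chi=1$ if the $\zeta_j$ are equal or if $K\zmin\ge1$. For a sample size $n$, set
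\[
\delta_n=\frac1{\zmin}\sqrt{\frac L{nK}},\qquad
\alpha_n=C_1\ell\delta_n,\qquad
\lambda_n=C_2\rho\sqrt{\frac L{n\zmin}} .
\]
The constant $C_1$, and then $C_2/C_1$, are chosen large in terms of $\kappa$. The ratio $G=\lambda_n/(2\alpha_n)$ does not depend on $n$. We call $n$ \emph{active} if $\alpha_n\le1/4$ and $\lambda_n<4b$.

\begin{algorithm}[ht]
\caption{Pattern lasso bandit}\label{alg}
\KwIn{$T,b,\kappa,\sigma,\zmin,\zmax$}
Set $\hg=0$ and $\hS=I$\;
\For{$n=1,2,4,\dots$, until $T$ rounds have been played}{
Define $w(\cdot)$ by \eqref{eq:w} from $(\hg,\hS,\lambda_{n/2},\alpha_{n/2})$\;
For $2n$ rounds pull an arm of largest score, breaking ties by a random order\;
From the first $n$ rounds, let $\tilde\Sigma_{jk}$ be the mean of $Z_{t,ij}Z_{t,ik}$ over all $(t,i)$ with $j,k\in O_{t,i}$\;
From the last $n$ rounds, let $\bar\gamma_j$ be the mean of $g_{t,j}$ over those usable for $j$\;
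Set $\hS=\tilde\Sigma$. Set $\hg_j=\bar\gamma_j\one\{|\bar\gamma_j|>\lambda_n/8\}$ if $n$ is active, and $\hg=0$ otherwise\;
}
\end{algorithm}

Undefined quantities, such as empty means or limits that do not exist, are set to zero. The algorithm has no exploration phase, and it needs neither $s_0$ nor an $\ell_1$ radius. On the event of Theorem~\ref{thm:upper}, the iteration \eqref{eq:ista} reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ matrix--vector products. As is customary, we analyse its exact limit.

\section{Regret analysis under missing data}
We make three assumptions.

\medskip
\noindent\textbf{A1 (Parameter):} \textit{$\|\beta^*\|\le b$, where $b>0$.}

\noindent\textbf{A2 (Contexts):} \textit{The $X_{t,i}$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$.}

\noindent\textbf{A3 (Noise):} \textit{The $\varepsilon_t$ are i.i.d., centred, $\sigma$-sub-Gaussian, and independent of the contexts and masks.}
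\medskip

\noindent Neither $\Sigma$ nor its inverse has to be sparse.

\begin{theorem}[Pattern lasso bandit]\label{thm:upper}
Suppose A1--A3 hold. With probability at least $1-1/(dT)$, Algorithm~\ref{alg} satisfies
\[
R_T(A)\le C_\kappa\,\rho\,\psi(A)\sqrt{\frac{T\log(dT)}{\zmin}}
\]
simultaneously for all selectors $A$. The constant $C_\kappa$ depends only on $\kappa$.
\end{theorem}

The bound holds for every $T$ and has no burn-in term. Sparsity enters through the choice of $A$.

\begin{corollary}\label{cor:main}
On the same event, the following hold for every $s$ and every set $B$ of $s$ covariates, in particular for $B=S_0$.
\begin{enumerate}
\item[(i)] If all $\zeta_j$ equal $\zeta$, then
\[
R_T(B)\le C_\kappa(\sigma+b\ell)\sqrt{T\,\min\{Ks,\ s\ell+\ell^2/\zeta\}\,\log(dT)} .
\]
\item[(ii)] For arbitrary $\zeta_j$,
\[
R_T(B)\le C_\kappa(\sigma+b\ell\sqrt\chi)\sqrt{\frac{s\ell\,T\log(dT)}{\zmin}},
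\qquad \chi\le\max\Big\{1,\frac1{K\zmin}\Big\}.
\]
\item[(iii)] If $\Sigma$ is diagonal, $R_T(S_0)$ is the regret against the Bayes oracle. If $\Sigma^{-1}$ is tridiagonal, as for the Toeplitz matrix $\Sigma_{jk}\propto\varrho^{|j-k|}$, the bound in (ii) with $s=2s_0$ holds against the Bayes oracle.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $n_i=|O_i\cap B|$. Then $\psi(B)^2\le\sum_i\E n_i\le Ks\zmax$. Also $\psi(B)^2\le\E\max_iz_i^2\cdot\E\max_in_i$, and the first factor is $O(\ell)$. The second factor is at most $s$, and at most $\log(K\,\E e^{n_1})\le\ell+2s\zmax$. This gives (i) and (ii).

The diagonal case of (iii) is clear. If $\Sigma^{-1}$ is tridiagonal, the coordinates form a Markov chain. Then $\E[X_j\mid X_O]$ involves only $X_j$ when $j\in O$, and otherwise only the nearest observed coordinate on each side. So the Bayes oracle is the oracle of a selector with $|A(O)|\le2s_0$, for which $\psi(A)^2=O(s_0\ell)$.
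\end{proof}

For a fixed oracle, the realized difference in rewards deviates from $R_T$ by a martingale whose increments are sub-Gaussian with parameter $O(b\sqrt\ell)$. The bounds of the corollary therefore also hold, with high probability, for the realized regret.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Sigma=I$, let $\varepsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$, and let all $\zeta_j$ equal $\zeta\ge1/(Ks)$. Suppose that
\[
d\ge(21sK/\zeta)^9,\qquad T\ge(1+s\sigma^2/b^2)\,\zeta^{-1}\log d .
\]
For every policy there is a $\beta^*$ with $s_0=s$ and $\|\beta^*\|\le b$ such that
\[
\E R_T(S_0)\ \ge\ c\,\sigma\,\psi(S_0)\sqrt{\frac{T\log d}{\zeta}}\ \ge\ c'\sigma\sqrt{T(s+1/\zeta)\log d}.
\]
The constants $c,c'>0$ are absolute.
\end{theorem}

In these instances the plug-in rule, the oracle of $S_0$ and the Bayes oracle coincide, so the lower bound applies to all three. The ratio between Theorems~\ref{thm:upper} and~\ref{thm:lower} is of order
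\[
(1+b\ell/\sigma)\sqrt{\log(dT)/\log d}.
\]
It involves neither $s$ nor $\zeta$, and it is bounded when $\sigma\ge b\ell$ and $T$ is polynomial in $d$. At $\zeta=1/(Ks)$ the lower bound is of order $\sigma\sqrt{KsT\log d}$. Hence a bound that is uniform in $\zeta$ must contain the factor $K$ of Corollary~\ref{cor:main}(i).

\section{Proofs}
In Sections~\ref{sec:weights}--\ref{sec:upper}, the letters $c$ and $C$ denote positive constants that depend only on $\kappa$. They do not depend on $C_1$ or $C_2$. Let $\bar\zeta=\min\{1,K\zmax\}$. Since $\|\gamma\|\le b$ and $\chi K\zmin\ge\bar\zeta$,
\begin{equation}\label{eq:G}
\E\max_i\|\gamma_{O_i}\|^2\le\bar\zeta b^2,\qquad G\ge\frac{C_2}{2C_1}\,b\sqrt{\bar\zeta}.
\end{equation}

We drop the subscript $n$ from $\delta,\alpha,\lambda$ when it is clear. If $n$ is not active, we call $(\hg,\hS)$ \emph{good at level $n$} when $\hg=0$. If $n$ is active, we call it good when
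\begin{align}
&|\hg_j|\le2|\gamma_j|,\qquad |\hg_j-\gamma_j|\le\tfrac14\max\{\lambda,\alpha|\hg_j|\} &&\text{for all } j,\label{eq:G1}\\
&\|(\hS-\Sigma)_{JJ}\|\le C_0\delta\sqrt{|J|} &&\text{whenever } |J|\le\delta^{-2}.\label{eq:G2}
\end{align}
Here $C_0$ is an absolute constant fixed in Lemma~\ref{lem:est}. The initial estimate is good at level $1/2$, because $\lambda_{1/2}\ge4b$.

\subsection{The weights}\label{sec:weights}
\begin{lemma}\label{lem:w}
Suppose the estimate is good. For every pattern $O$, the weights $w=w(O)$ and the variance $v(O)=w^\top\Sigma w$ satisfy the following.
\begin{enumerate}
\item[(a)] $v(O)\le w^\top\gamma\le C\|\hg_O\|\sqrt{v(O)}$.
\item[(b)] $\sqrt{v(O)}\ge\mu(B)-C\sqrt{|B|}\,(\lambda+\alpha\|\gamma_O\|)$ for every $B\subseteq O$.
\item[(c)] Let $j\notin O$ and $\|\hg_O\|\le G$. If $|\hg_j|\le G$, then $v(O)\le(1+1/\ell)\,v(O\cup\{j\})$. If $|\hg_j|>G$, then $v(O\cup\{j\})>G^2/9$.
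\end{enumerate}
\end{lemma}

\begin{proof}
At an inactive level $w=0$, so (a) and (c) are trivial. Part (b) holds because $\mu(B)\le\sqrt\kappa\min\{b,\|\gamma_O\|\}$, and either $\lambda\ge4b$ or $\alpha>1/4$.

Assume that the level is active. Put $\Gamma=\|\hg_O\|$, $E=\hS-\Sigma$ and $m_0=\lceil4\kappa^2/\alpha^2\rceil\le5\kappa^2/\alpha^2$. By the definition of $\lambda_O$ and \eqref{eq:G1},
\begin{equation}\label{eq:err}
\Gamma\le\lambda_O/\alpha,\qquad |\hg_j-\gamma_j|\le\lambda_O/4\quad(j\in O).
\end{equation}
We have $\delta/\alpha=1/(C_1\ell)$ with $C_1$ large. So for $|J|\le4m_0$, \eqref{eq:G2} gives
\begin{equation}\label{eq:rip}
\|E_{JJ}\|\le\frac1{32\kappa\ell},\qquad \frac1{2\kappa}I\preceq\hS_{JJ}\preceq2I,\qquad \|I-\hS_{JJ}\|\le1-\frac1{2\kappa}.
\end{equation}

\emph{Convergence.} Let $\mathcal D$ be the closed set of vectors $u$ supported on $O$ with $\|u\|_0\le m_0$ and $\|u\|\le2\kappa\Gamma$. For $u\in\mathcal D$ and $J\subseteq O$ with $|J|\le m_0$,
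\[
\|(u+\hg-\hS u)_J\|\le\Gamma+\Big(1-\frac1{2\kappa}\Big)2\kappa\Gamma=2\kappa\Gamma\le\lambda_O\sqrt{m_0}.
\]
Hence fewer than $m_0$ coordinates survive the thresholding, and \eqref{eq:ista} maps $\mathcal D$ into itself. Two points of $\mathcal D$ and their images involve at most $4m_0$ coordinates. Soft thresholding is $1$-Lipschitz in each coordinate, so by \eqref{eq:rip} the map contracts $\mathcal D$ by the factor $1-1/(2\kappa)$. The iterates thus converge to a fixed point $\hw\in\mathcal D$.

The fixed point equation says that $|(\hg-\hS\hw)_j|\le\lambda_O$ on $O$, and that $(\hg-\hS\hw)_j=\lambda_O\operatorname{sign}\hw_j$ on the support of $\hw$. Write $H=H(O)=\hw^\top\hS\hw$. Then
\begin{equation}\label{eq:kkt}
\hw^\top\hg=H+\lambda_O\|\hw\|_1 .
\end{equation}
For $u$ supported on $O$ with $\|u\|_0\le m_0$, the Cauchy--Schwarz inequality on the joint support gives
\begin{equation}\label{eq:star}
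u^\top\hg-\lambda_O\|u\|_1\le u^\top\hS\hw\le\sqrt{H\cdot u^\top\hS u}.
\end{equation}

\emph{The true variance.} Suppose $\hw\ne0$, and let $m=\lceil\|\hw\|_1^2/\|\hw\|^2\rceil\le m_0$. Following a standard device of compressed sensing, cut $\hw$ into blocks of $m$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|\hw\|+\|\hw\|_1/\sqrt m\le2\|\hw\|$. Applying \eqref{eq:G2} to each pair of blocks gives
\[
|\hw^\top E\hw|\le4C_0\delta\sqrt{2m}\,\|\hw\|^2\le8C_0\delta\|\hw\|\|\hw\|_1\le\lambda_O\|\hw\|_1/4 .
\]
The last step uses $\|\hw\|\le2\kappa\lambda_O/\alpha$ and the choice of $C_1$. By \eqref{eq:rip} we also have $|\hw^\top E\hw|\le H/(8\ell)$. Together these say that $|\hw^\top\Sigma\hw-H|\le\eta H$. Thus $v(O)/H$ lies between $(1+\eta)^2(1-\eta)$ and $(1+\eta)^3$, and so
\begin{equation}\label{eq:vH}
H(O)\le v(O)\le(1+1/\ell)H(O).
\end{equation}
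If $\hw=0$, then \eqref{eq:vH} and (a) are trivial.

\emph{Part (a).} By \eqref{eq:err} and \eqref{eq:kkt},
\[
\hw^\top\gamma\ge H+\tfrac34\lambda_O\|\hw\|_1\ge(1+3\eta)H\ge(1+\eta)\,\hw^\top\Sigma\hw .
\]
Multiplying by $1+\eta$ gives $w^\top\gamma\ge v(O)$. The same two facts give $\hw^\top\gamma\le\frac54\hw^\top\hg\le\frac54\Gamma\|\hw\|$. The upper bound follows because $\|w\|^2\le\kappa v(O)$.

\emph{Part (b).} Since $\lambda_O\le\lambda+2\alpha\|\gamma_O\|$, it suffices to show that $\sqrt H\ge\mu-C\lambda_O\sqrt{|B|}$ when $\mu=\mu(B)>0$. By \eqref{eq:err},
\[
\mu\le\sqrt\kappa\,\|\gamma_B\|\le\sqrt\kappa\,\lambda_O\big(1/\alpha+\sqrt{|B|}\big).
\]
If $|B|>m_0$, this is at most $2\sqrt\kappa\lambda_O\sqrt{|B|}$ and we are done. Otherwise it gives $\delta\mu\le C\lambda_O$. The vector $u=\Sigma_{BB}^{-1}\gamma_B/\mu$ satisfies $u^\top\Sigma u=1$, and hence
\[
u^\top\gamma=\mu,\qquad \|u\|_1\le\sqrt{\kappa|B|},\qquad u^\top\hS u\le1+C\delta\sqrt{|B|}.
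\]
Now \eqref{eq:err} and \eqref{eq:star} yield
\[
\sqrt H\ge\frac{\big(\mu-\frac54\lambda_O\sqrt{\kappa|B|}\big)_+}{1+C\delta\sqrt{|B|}}
\ge\mu-C(\lambda_O+\delta\mu)\sqrt{|B|},
\]
which proves the claim.

\emph{Part (c).} Let $O'=O\cup\{j\}$. If $|\hg_j|\le G$, then $\lambda_O=\lambda_{O'}=\lambda$. Apply \eqref{eq:star} for $O'$ with $u=\hw(O)$, and use \eqref{eq:kkt} for $O$. This gives $H(O)\le\sqrt{H(O')H(O)}$, and \eqref{eq:vH} completes this case.

If $|\hg_j|>G$, then $\lambda_{O'}\le2\alpha|\hg_j|\le|\hg_j|/2$. Now \eqref{eq:star} with $u=\operatorname{sign}(\hg_j)e_j$ gives $|\hg_j|/2\le\sqrt{2H(O')}$. Hence $v(O')\ge\hg_j^2/8>G^2/9$.
\end{proof}

\subsection{Greedy play samples every covariate}
\begin{lemma}\label{lem:usable}
Given a good current estimate, each round is usable for $j$ with probability at least $c\zeta_j$.
\end{lemma}

\begin{proof}
We have $|\hg_k|\le2|\gamma_k|$ for all $k$, and $C_2/C_1$ is large. So \eqref{eq:G} and Markov's inequality give
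\begin{equation}\label{eq:typ}
\PP\big(\max_i\|\hg_{O_i}\|\le G\big)\ge1/2 .
\end{equation}
Given its pattern, an arm with $w\neq0$ has score $\sqrt v\,z$ with $z$ standard normal, where $\|w\|/\sqrt\kappa\le\sqrt v\le\|w\|$. The last condition of \eqref{eq:usable} therefore holds whenever $\sqrt\kappa\le z\le6\sqrt{\kappa\ell}$.

\emph{Case $|\hg_j|\le G$.} Let $\omega=1+1/\ell$. We claim that for all $x\in[-\infty,\infty)$,
\begin{equation}\label{eq:tail}
\PP\big(\max\{\omega x,\sqrt\kappa\}<z\le6\sqrt{\kappa\ell}\big)\ge c\Big(\PP(z>x)-\frac1{100K}\Big).
\end{equation}
For $x\le\sqrt\kappa$, the left side is at least $\PP(2\sqrt\kappa<z\le6\sqrt\kappa)$. For $x\ge3\sqrt\ell$, the right side is not positive, since $\PP(z>3\sqrt\ell)\le(2K)^{-9/2}\le1/(100K)$. In the remaining range, with $\varphi$ the normal density, the left side is at least
\[
\int_x^{3\sqrt\ell}\varphi(\omega u)\,du\ge e^{-14}\int_x^{3\sqrt\ell}\varphi(u)\,du ,
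\]
because $\omega^2-1\le3/\ell$. This proves \eqref{eq:tail}.

Fix an arm $i$. Condition on the other arms, on the tie-breaking order, and on $O=O_i\setminus\{j\}$, and suppose that $\|\hg_O\|\le G$. Let $M$ be the largest score of the other arms, let $v_1=v(O\cup\{j\})$, and let $p$ be the conditional probability that $i$ is pulled. By Lemma~\ref{lem:w}(c), the score of arm $i$ has variance at most $\omega^2v_1$ whether or not $j$ is observed.

If $v_1=0$, the score is zero in both cases. Then arm $i$ is pulled in a round usable for $j$ with probability $\zeta_jp$. If $v_1>0$, put $x=M/(\omega\sqrt{v_1})$ when $M>0$, and $x=-\infty$ otherwise. Then $p\le\PP(z>x)$. When $j$ is observed and the event on the left of \eqref{eq:tail} occurs, arm $i$ is pulled and the round is usable for $j$.

In either case, the conditional probability that $i$ is pulled in a usable round is at least $c\zeta_j(p-1/(100K))$. Take expectations and sum over $i$. By \eqref{eq:typ}, the total is at least $c\zeta_j(1/2-1/100)$.

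\emph{Case $|\hg_j|>G$.} Here $G<2b$, so \eqref{eq:G} forces $\bar\zeta=K\zmax<1$. Let $M$ be the largest score among arms $2,\dots,K$. Lemma~\ref{lem:w}(a) gives $v(O)\le C\|\gamma_O\|^2$, so
\[
\E M_+^2\le K\,\E v(O_1)\le C\bar\zeta b^2 .
\]
By \eqref{eq:G}, $\PP(M\le G)\ge1/2$. The events $\{M\le G\}$, $\{\|\hg_{O_1\setminus\{j\}}\|\le G\}$ and $\{j\in O_1\}$ are independent, so all three hold with probability at least $\zeta_j/4$. In that case $\sqrt{v(O_1)}>G/3$ by Lemma~\ref{lem:w}(c). If also $3\sqrt\kappa\le z_1\le6\sqrt\kappa$, then arm $1$ is pulled and the round is usable for $j$.
\end{proof}

\subsection{The estimates remain good}
We use two standard inequalities \cite[Chapters 2 and 6]{vershynin}, whose constants are absolute.
\begin{itemize}
\item \emph{Hanson--Wright.} If $\xi\sim N(0,I)$ and $Q$ is a matrix, then $|\xi^\top Q\xi-\operatorname{tr}Q|\le C(\sqrt x\|Q\|_F+x\|Q\|)$ with probability at least $1-2e^{-x}$.
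\item \emph{Bernstein.} Take $N$ independent variables, each a product of two variables with sub-Gaussian norms at most $k_1$ and $k_2$. For $x\le N$, their average is within $Ck_1k_2\sqrt{x/N}$ of its mean with probability at least $1-2e^{-x}$.
\end{itemize}

\begin{lemma}\label{lem:est}
Suppose an epoch of length $2n$ starts with an estimate that is good at level $n/2$. Given the past, it ends with an estimate that is good at level $n$ with probability at least $1-(dT)^{-2}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is active. Write $\delta,\alpha,\lambda$ for the values at level $n$. Activity implies
\[
\delta\le\frac1{4C_1\ell},\qquad n\zmin\ge\frac{C_2^2L}{16}.
\]
Below, ``with high probability'' means outside an event of probability at most $(dT)^{-2}/5$. We use the phrase five times.

\emph{The covariance.} Let $N_{jk}$ be the number of terms in $\tilde\Sigma_{jk}$. It is binomial with mean at least $nK\zmin^2=L/\delta^2$. By the Chernoff bound, with high probability all $N_{jk}\ge N:=L/(2\delta^2)$. Condition on masks for which this holds, and fix unit vectors $u,u'$. Then
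\[
u^\top\tilde\Sigma u'=\sum_{t,i}X_{t,i}^\top Q_{t,i}X_{t,i},\qquad (Q_{t,i})_{jk}=u_ju_k'\,U_{t,ij}U_{t,ik}/N_{jk},
\]
and this has mean $u^\top\Sigma u'$. Moreover,
\[
\sum_{t,i}\|Q_{t,i}\|_F^2=\sum_{j,k}\frac{u_j^2u_k'^2}{N_{jk}}\le\frac1N,\qquad \|Q_{t,i}\|\le\|Q_{t,i}\|_F\le\frac1N .
\]
Since $\|\Sigma\|\le1$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:hw}
\PP\Big(|u^\top(\tilde\Sigma-\Sigma)u'|>C\big(\sqrt{x/N}+x/N\big)\Big)\le2e^{-x}.
\end{equation}
For each $m\le\delta^{-2}$, take $x$ to be a large absolute multiple of $mL$. Take a union bound over $m$, over the at most $d^m$ supports of size $m$, and over a $1/4$-net of at most $9^m$ unit vectors on each support. This shows that $\tilde\Sigma$ satisfies \eqref{eq:G2} with high probability, with an absolute constant $C_0$.

\emph{The bias.} The policy is frozen during the epoch, so the last $n$ rounds are independent of $\tilde\Sigma$. For the pulled arm of such a round, use the notation of \eqref{eq:cond}, and put $\tilde q=\tilde\Sigma w$ and $\tilde v=w^\top\tilde\Sigma w$. Apply \eqref{eq:hw} to at most $(d+1)T$ pairs of vectors. With high probability, in all these rounds,
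\[
\|\tilde q-q\|_\infty\le C\delta\|w\|,\qquad |\tilde v-v|\le C\delta\|w\|^2\le v/2 .
\]
For $w\ne0$ we have $|q_j|\le\|w\|$ and $v\ge\|w\|^2/\kappa$, so $|q_j/v-\tilde q_j/\tilde v|\le C\delta/\|w\|$.

Let $\mathcal H$ be generated by the past, the first $n$ rounds, and the patterns, scores and actions of the last $n$ rounds. Usability is determined by $\mathcal H$. Given $\mathcal H$, the last $n$ rounds are independent and obey \eqref{eq:cond}. In particular, $r_t$ has conditional mean $hy$, and its conditional covariance with $X_{t,a_tj}$ is $\gamma_j-hq_j$. For a usable round with $w\ne0$, it follows that
\[
\E[g_{t,j}\mid\mathcal H]-\gamma_j=h(\tilde q_j-q_j)+h\Big(\frac{q_j}v-\frac{\tilde q_j}{\tilde v}\Big)y^2 .
\]
Lemma~\ref{lem:w}(a) and \eqref{eq:usable} give $|h|\,\|w\|\le C\|\hg_O\|\le C(G+2|\gamma_j|)$ and $y^2\le36\kappa\ell\|w\|^2$. Therefore
\begin{equation}\label{eq:bias}
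|\E[g_{t,j}\mid\mathcal H]-\gamma_j|\le C\ell\delta\,(G+2|\gamma_j|)\le\frac C{C_1}(\lambda+\alpha|\gamma_j|).
\end{equation}
If $w=0$, the pulled context is $N(0,\Sigma)$ given $\mathcal H$, and there is no bias.

\emph{The fluctuation.} In a usable round, the first factor of \eqref{eq:g} is conditionally Gaussian with variance at most $1$. Its mean is $(q_j/v-\tilde q_j/\tilde v)y+\tilde q_j/y$, which is at most $C$ in absolute value by \eqref{eq:usable}. The factor $r_t$ has conditional sub-Gaussian norm at most $C(\sigma+b\sqrt\ell)\le C\rho$, because $|hy|\le Cb\sqrt\ell$. The same bounds on the norms hold when $w=0$.

By Lemma~\ref{lem:usable} and the Chernoff bound, with high probability every $j$ has at least $cn\zmin$ usable rounds. This number exceeds a large multiple of $L$. Bernstein's inequality then shows that, with high probability, every $\bar\gamma_j$ is within
\[
C\rho\sqrt{L/(n\zmin)}=C\lambda/C_2
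\]
of its conditional mean. Combined with \eqref{eq:bias}, this gives, for large $C_1$ and $C_2$,
\[
|\bar\gamma_j-\gamma_j|\le(\lambda+\alpha|\gamma_j|)/32\qquad\text{for all }j.
\]

\emph{Thresholding.} If $|\bar\gamma_j|\le\lambda/8$, the last display gives $|\gamma_j|\le5\lambda/31\le\lambda/4$. If $|\bar\gamma_j|>\lambda/8$, it gives $|\bar\gamma_j-\gamma_j|\le|\bar\gamma_j|/4+|\gamma_j|/32$. Then $|\bar\gamma_j|$ and $|\gamma_j|$ are within a factor $2$ of each other, and the error is at most $(\lambda+2\alpha|\bar\gamma_j|)/32$. In both cases the new estimate satisfies \eqref{eq:G1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
By Lemma~\ref{lem:est} and induction over the epochs, all the estimates used are good with probability at least $1-1/(dT)$. Fix a round in which the estimate is good, and condition on the past and on the patterns $O_1,\dots,O_K$.

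For $u\in\R^K$, let $\Phi(u)=\E\max_iu_iz_i$. This function is convex, subadditive, and even in each coordinate. It is therefore nondecreasing in each coordinate on $[0,\infty)^K$.

The scores $y_i$ are independent with laws $N(0,v(O_i))$. By Lemma~\ref{lem:w}(a), $\E[X_i^\top\beta^*\mid y_i]=h_iy_i$ with $h_i\ge1$, where we take $h_i=1$ if $w(O_i)=0$. The indicator that arm $i$ is pulled is nondecreasing in $y_i$, so $\E[y_i\one\{a=i\}]\ge0$. The learner's conditional mean reward is thus
\[
\sum_ih_i\,\E[y_i\one\{a=i\}]\ge\E\max_iy_i=\Phi\big(\sqrt{v(O_1)},\dots,\sqrt{v(O_K)}\big).
\]
The oracle's conditional mean reward is $\Phi\big(\mu(A(O_1)),\dots,\mu(A(O_K))\big)$. Apply Lemma~\ref{lem:w}(b), together with the monotonicity and subadditivity of $\Phi$, and average over the patterns. The regret of the round is at most
\[
C\,\E\Big[\big(\lambda+\alpha\max_i\|\gamma_{O_i}\|\big)\max_i\sqrt{|A(O_i)|}\,|z_i|\Big]
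\le C\big(\lambda+\alpha b\sqrt{\bar\zeta}\big)\psi(A)\le C\lambda\,\psi(A).
\]
Here we used the Cauchy--Schwarz inequality, \eqref{eq:G} and $\alpha G=\lambda/2$. Summing over the epochs,
\[
R_T(A)\le C\psi(A)\sum_{\substack{n=1,2,4,\dots\\ n\le T}}2n\lambda_{n/2}\le CC_2\,\rho\,\psi(A)\sqrt{TL/\zmin}.
\]
The event used does not depend on $A$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
All constants in this proof are absolute. The argument is a truncated second moment method. Its purpose is to show that choosing among $K$ arms does not help the learner to find the active coordinates. Let
\[
W_i=\sum_{j\le s}U_{ij}z_{ij},\qquad \Psi=\E\max_{i\le K}W_i ,
\]
where the $U_{ij}$ are Bernoulli$(\zeta)$ and the $z_{ij}$ are standard normal, all independent. Jensen's inequality gives $\Psi\ge\E(U_{11}z_{11})_+=\zeta/\sqrt{2\pi}$.

\emph{The prior.} Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor$ coordinates. The hypothesis on $d$ gives
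\[
D\ge d^{8/9}\ge(21sK/\zeta)^8 .
\]
Draw $J_k$ uniformly from block $k$, independently for $k\le s$. For a small constant $c_1\le1/8$, set
\[
\beta^*=\tau\sum_{k\le s}e_{J_k},\qquad \tau^2=\sigma^2x,\qquad x=\frac{c_1\log d}{\zeta T}.
\]
The hypothesis on $T$ gives $x\le1/8$ and $\|\beta^*\|\le b$. The oracle earns $\tau\Psi$ per round. Missing entries have conditional mean zero, so the learner earns $\tau\sum_k\E Z_{t,a_tJ_k}$ in round $t$.

\emph{Likelihood ratios.} Fix a block $k$ and condition on the indices of the other blocks. Enlarge the history by all context entries outside block $k$. The policy does not use this extra information. The residual
\[
r_t'=r_t-\tau\sum_{k'\ne k}X_{t,a_tJ_{k'}}
\]
is now part of the history. Let $P_j$ be the law of the history when $J_k=j$. Given everything that precedes the reward, $r_t'$ has law $N(\tau Z_{t,a_tj},\sigma^2)$ if $j\in O_{t,a_t}$, and $N(0,\sigma^2+\tau^2)$ otherwise. Let $P_0$ be the law under which $r_t'$ always has the second distribution, and let $\Lambda_j(t)=dP_j/dP_0$ after $t$ rounds.

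The ratio $\Lambda_j(t)/\Lambda_j(t-1)$ equals $1$ if $j\notin O_{t,a_t}$. Otherwise, a Gaussian integral shows that its conditional second moment under $P_0$ is
\[
\frac{1+x}{\sqrt{1+2x}}\exp\Big(\frac{xZ_{t,a_tj}^2}{1+2x}\Big)\le\exp\big(x(1+Z_{t,a_tj}^2)\big).
\]
In both cases the second moment is at most $1+\xi_{a_tj}$, where
\[
\xi_{ij}=U_{t,ij}\big(e^{x(1+Z_{t,ij}^2)}-1\big).
\]
The $\xi_{ij}$ are i.i.d.\ and independent of the past. Since $x\le1/8$, they satisfy $\E\xi_{ij}\le C\zeta x$ and $\E\xi_{ij}^2\le C\zeta x^2$.

\emph{Second moments.} Let $\nu_j$ be the first time at which $\Lambda_j>D^{1/4}$. With sums over $j$ in block $k$, define
\[
m_t=\frac1D\sum_j\E_0\Lambda_j(t\wedge\nu_j)^2,\qquad
f_j=\frac1D\Lambda_j(t-1)^2\,\one\{\nu_j\ge t\},\qquad F=\sum_jf_j .
\]
Then $f_j\le D^{-1/2}$ and $\E_0F\le m_{t-1}$. Whichever arm is pulled,
\[
m_t-m_{t-1}\le\E_0\max_i\sum_jf_j\xi_{ij}.
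\]
The expected maximum of $K$ identically distributed variables is at most their mean plus $\sqrt K$ times their standard deviation. Given the past, the expected maximum above is therefore at most
\[
C\zeta xF+Cx\sqrt{K\zeta D^{-1/2}F}\le C\zeta x(1+F),
\]
where we used $KD^{-1/2}\le\zeta$. Hence $1+m_t\le(1+C\zeta x)(1+m_{t-1})$. For small $c_1$ and all $t\le T$, this gives
\[
m_t\le2d^{Cc_1}\le2D^{1/8},\qquad
\frac1D\sum_jP_j(\nu_j\le t)\le\frac{m_t}{D^{1/4}}\le2D^{-1/8}.
\]

\emph{The learner's reward.} Split according to whether $\nu_j<t$, and change measure on the event $\{\nu_j\ge t\}$. We obtain
\begin{align*}
\frac1D\sum_j\E_jZ_{t,a_tj}
&\le2D^{-1/8}\,\E\max_i|Z_{t,i1}|
+\E_0\max_i\sum_j\frac{\Lambda_j(t-1)\one\{\nu_j\ge t\}}D\,Z_{t,ij}\\
&\le2\sqrt K\,D^{-1/8}+\sqrt{Km_{t-1}/D}\ \le\ 4\sqrt K\,D^{-1/8}.
\end{align*}
Summing over the $s$ blocks, the learner earns at most $4\tau\zeta/21\le\tau\Psi/2$ per round on average over the prior. Some $\beta^*$ in the support of the prior therefore has
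\[
\E R_T(S_0)\ge\frac{T\tau\Psi}2=\frac{\sqrt{c_1}}2\,\sigma\,\Psi\sqrt{\frac{T\log d}\zeta}.
\]

\emph{Comparison of $\Psi$ and $\psi$.} Let $W=\max_i|W_i|$, so that $\psi(S_0)^2=\E W^2$. By symmetry and Jensen's inequality,
\[
\Psi=\tfrac12\E\max_{i,i'}|W_i-W_{i'}|\ge\tfrac12\E\max_{i\ge2}|W_i|\ge\tfrac14\E W .
\]
The variable $W$ is the sup norm of a sum of independent symmetric vectors $U_{ij}z_{ij}e_i$. The largest norm of a summand is $W'=\max_{i,j}|U_{ij}z_{ij}|$. For such sums, the inequalities of L\'evy and Hoffmann-J{\o}rgensen \cite[Proposition 2.3 and Theorem 6.20]{ledoux} state that
\[
\E W'\le2\,\E W,\qquad (\E W^2)^{1/2}\le C\big(\E W+(\E W'^2)^{1/2}\big).
\]
The count $N=\sum_{i,j}U_{ij}$ has mean $Ks\zeta\ge1$, so the Paley--Zygmund inequality gives $\PP(N\ge Ks\zeta/2)\ge1/8$. Given $N$, the variable $W'$ is the maximum of $N$ independent absolute standard normals. Hence
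\[
\E W'\ge c\sqrt{\log(2+Ks\zeta)},\qquad \E W'^2\le C\,\E\log(2+N)\le C\log(2+Ks\zeta).
\]
It follows that $\psi(S_0)\le C\,\E W\le C\Psi$, which gives the first inequality of the theorem. Finally,
\[
\psi(S_0)^2\ge\max\{\E W_1^2,\ \PP(N\ge1)\}\ge\max\{s\zeta,\ 1-e^{-1}\},
\]
which gives the second. \qed

\section{Conclusion}
For Gaussian contexts with a common sampling probability $\zeta\ge1/(Ks_0)$, missing covariates change the effective sparsity of the bandit problem from $s_0$ to $s_0+1/\zeta$, up to powers of $\log K$. A greedy lasso algorithm attains this rate without knowing the covariance or the sparsity. The upper bound pays no factor $\zeta^{-2}$ for estimating the off-diagonal entries of the covariance.

We have not determined the optimal rate for $\zeta<1/(Ks_0)$ or for unequal sampling probabilities. The factor $1+(b/\sigma)\log K$ between our bounds also remains. Both the comparison with the oracle and the bias correction use the linearity of Gaussian conditional means, so other context distributions would need a different argument.

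\end{document}
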